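\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\I}{\mathrm{i}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\hI}{h_{\mathrm{Is}}}

\title{Momentum Dependence Beyond the Eigenstate Thermalisation Ansatz\\
in the Mixed Field Ising Chain and Other Real Spin Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In its quantitative form, the Eigenstate Thermalisation Hypothesis (ETH) predicts that eigenstate expectation values follow a function of the energy up to an error $e^{-S/2}$, where $S$ is the entropy. In translation invariant systems one function is expected to serve all momentum sectors. We disprove this for the mixed field Ising chain with arbitrary non-zero couplings. For every $\theta>0$ and every large length there is an energy shell of extensive entropy in which the energy current deviates from every function of the energy by at least $e^{-\theta S}$ on average. For fixed $\theta$, this persists under small real, translation invariant, finite range perturbations. The error $e^{-S/2}$ also fails at high entropy for a single spin, on an open set of real interactions. For almost every real finite range interaction, it fails for an observable on slightly less than half of the chain. These results concern the size of the error, and they do not exclude an ansatz with a momentum dependent function.
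\end{abstract}

\noindent\textbf{Keywords:} Eigenstate thermalisation, Momentum sectors, Mixed field Ising chain, Lee--Yang theorem, Monotone coupling

\section{Introduction}

The \emph{Eigenstate Thermalisation Hypothesis (ETH)} is the standard explanation for the thermalisation of isolated quantum systems \cite{Deutsch,Srednicki,Review}. Its quantitative form is Srednicki's ansatz, whose diagonal part reads
\begin{equation}\label{eq:ansatz}
\langle E_\alpha|A|E_\alpha\rangle=f(E_\alpha)+e^{-S(E_\alpha)/2}R_\alpha\,.
\end{equation}
Here $A$ is a local observable, $f$ is a smooth function, $S$ is the entropy, and $R_\alpha$ is subexponential in the system size. The exponent $1/2$ is the prediction of random matrix theory.

In a translation invariant system the eigenstates also carry a momentum. Santos and Rigol \cite{SantosRigol} found numerically that this symmetry need not be resolved when the ETH is tested on local observables. Patil and Rigol \cite[Eq.~(11)]{PatilRigol} have recently formulated \eqref{eq:ansatz} for periodic chains explicitly with a function $f$ that does not depend on the momentum. Sugimoto, Henheik, Riabov and Erd\H{o}s \cite{SHRE} proved such a statement for a ring of $L$ spins with a random \emph{mean field} interaction. They obtained the optimal error $2^{-L/2}$ for all observables on at most $L/2$ consecutive sites, and they reported numerical evidence of similar behaviour for nearest neighbour interactions.

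Much less is known rigorously for interactions of finite range. A weak form of the ETH follows from translation invariance and clustering \cite{Biroli,Mori}, but it also holds for integrable chains and is far from the precision of \eqref{eq:ansatz}. Huang \cite{Huang} showed that errors of order $1/L$ occur if $f$ is required to be an $L$-independent function of the energy density. This does not affect \eqref{eq:ansatz}, where $f$ may depend on $L$. The non-integrable counterexamples of \cite{ShiraishiMori} need a finely tuned interaction. Degeneracies caused by symmetries can make the validity of the ETH depend on the eigenbasis \cite{Dabelow}; we always use the momentum eigenbasis, as in \cite{PatilRigol,SHRE}.

In this paper we show that the momentum independent ansatz is false for finite range interactions. All our Hamiltonians are real, i.e.\ time reversal invariant, and we allow $f$ to be completely arbitrary.
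\begin{itemize}
\item[(i)] For the mixed field Ising chain with any non-zero couplings, \eqref{eq:ansatz} fails for the energy current at some energy of extensive entropy. It still fails if the exponent $1/2$ is replaced by any $\theta>0$ (Theorem~\ref{thm:main}). This chain is a standard test case for the ETH \cite{KimIkedaHuse} and has no non-trivial local conserved quantities \cite{Chiba}. The failure is stable under small real perturbations of the interaction.
\item[(ii)] On another open set of real interactions, a single spin has an error of at least $(3/4)^L$ in a shell of at least $(3/2)^L$ states, which again contradicts \eqref{eq:ansatz} (Theorem~\ref{thm:high}).
\item[(iii)] For almost every real interaction of fixed range, \eqref{eq:ansatz} fails for an explicit observable on $(1/2-\delta)L$ sites, with some $\delta>0$ (Theorem~\ref{thm:half}).
\end{itemize}
We do not claim that the errors fail to vanish as $L\to\infty$.

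As in \cite{SHRE}, we compare the momentum sectors through traces twisted by the translation operator $T$. In the mean field model it suffices to consider $\tr(T^jA)$. For a finite range interaction the energy has to be included, and we show that $\tr(Te^{zH}A)$ can be exponentially larger than \eqref{eq:ansatz} permits. The main difficulty is to bound this oscillating sum from below without a small parameter. For the Ising chain we do so by writing the twisted partition function as the expected number of fixed points of a random monotone map.

\section{Setup}

We consider $L$ spins on $\TT_L=\mathbb{Z}/L\mathbb{Z}$, with Hilbert space $(\mathbb{C}^2)^{\otimes L}$. The Pauli matrices are $\sigma^{(1)},\sigma^{(2)},\sigma^{(3)}$, and $\sigma^{(0)}=I$. The translation $T=T_L$ acts on the product basis by $T|s_1,\dots,s_L\rangle=|s_2,\dots,s_L,s_1\rangle$, and $\Pi_k$ is its spectral projection for the eigenvalue $e^{2\pi\I k/L}$. Constants $c,C>0$ are independent of $L$ and may change from line to line.

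\begin{Def}[Hamiltonian]
Fix a range $\ell\ge2$. For $J_p\in\mathbb{C}$ we set
\begin{equation}\label{eq:H}
h=\sum_{p\in\{0,1,2,3\}^\ell}J_p\,\sigma^{(p_1)}\otimes\dots\otimes\sigma^{(p_\ell)}\,,\qquad
H_L(h)\coloneqq\sum_{j=0}^{L-1}T^{-j}(h\otimes I_{L-\ell})T^j\,.
\end{equation}
We call $h$ a \emph{real interaction} if it is a real symmetric matrix. An observable is \emph{imaginary} if it is self-adjoint with purely imaginary entries. Operators on the first few sites are extended by the identity whenever necessary.
\end{Def}

For a real interaction we fix any orthonormal joint eigenbasis $|E^{(k)}_\alpha\rangle$ of $H=H_L(h)$ and $T$.

\begin{Def}[Microcanonical averages and ETH error]
Let $P_{E,\Delta}$ be the spectral projection of $H$ onto $[E-\Delta,E+\Delta]$, and let $d_{E,\Delta}\coloneqq\tr P_{E,\Delta}$. Whenever the denominators are non-zero, we define
\[
\langle A\rangle^{(\mathrm{mc})}_\Delta(E)\coloneqq\frac{\tr(P_{E,\Delta}A)}{d_{E,\Delta}}\,,\qquad
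\langle A\rangle^{(k)}_\Delta(E)\coloneqq\frac{\tr(\Pi_kP_{E,\Delta}A)}{\tr(\Pi_kP_{E,\Delta})}\,,
\]
and
\[
\Lambda_{E,\Delta}(A)\coloneqq\inf_{f:\mathbb{R}\to\mathbb{R}}\ \frac1{d_{E,\Delta}}\sum_{k,\alpha:\,|E^{(k)}_\alpha-E|\le\Delta}
\Big|\langle E^{(k)}_\alpha|A|E^{(k)}_\alpha\rangle-f(E^{(k)}_\alpha)\Big|\,.
\]
\end{Def}

\begin{Def}[Violation of the ansatz]\label{def:viol}
Let $\theta>0$. The pair $(h,A)$ \emph{violates the ansatz at exponent $\theta$} if there is $c>0$ with the following property. For all sufficiently large $L$ and all $\Delta\in[e^{-cL},1]$ there are $E$ and $k$ such that $d_{E,\Delta}\ge e^{cL}$ and
\begin{equation}\label{eq:viol}
\big|\langle A\rangle^{(k)}_\Delta(E)-\langle A\rangle^{(\mathrm{mc})}_\Delta(E)\big|\ge d_{E,\Delta}^{-\theta}\,,\qquad
\Lambda_{E,\Delta}(A)\ge d_{E,\Delta}^{-\theta}\,.
\end{equation}
\end{Def}

\begin{remark}
With $S=\log d_{E,1}$, the ansatz \eqref{eq:ansatz} gives $\Lambda_{E,1}(A)\le d_{E,1}^{-1/2}e^{o(L)}$. It is therefore contradicted by a violation at any $\theta<1/2$. Since $f$ is arbitrary, the error cannot be attributed to the variation of the thermal value across the shell. Since $S\ge cL$, it is not caused by a few states at a spectral edge.
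\end{remark}

All our results are obtained from the following criterion.

\begin{lemma}\label{lem:crit}
Let $h$ be a real interaction, and let $A$ be an imaginary observable, possibly depending on $L$, with $\|A\|\le1$. Let $\theta\in(0,1)$ and $z=-\beta+\I t\ne0$ with $\beta\in\mathbb{R}$ and $|t|<\pi$. Suppose that, for some $c_0>0$ and all large $L$,
\begin{equation}\label{eq:crit}
\big|\tr(Te^{zH}A)\big|\ge e^{c_0L}\big(\tr e^{-\beta H/(1-\theta)}\big)^{1-\theta}\,.
\end{equation}
Then $(h,A)$ violates the ansatz at exponent $\theta$.
\end{lemma}

\begin{proof}
Put $a_k(E)\coloneqq\tr(\Pi_kP_{E,\Delta}A)$. The spectral projections of $H$ are symmetric matrices and $A$ is antisymmetric. Hence the diagonal elements $A_{\alpha\alpha}$ sum to zero in each eigenspace of $H$, and $\langle A\rangle^{(\mathrm{mc})}_\Delta=0$. In an eigenspace of dimension $n$, every number $f$ thus satisfies $n|f|\le\sum|A_{\alpha\alpha}-f|$, which implies $\sum|A_{\alpha\alpha}|\le2\sum|A_{\alpha\alpha}-f|$. The sum of $|A_{\alpha\alpha}|$ over the shell is at least $2|a_k(E)|$, because $\sum_ka_k(E)=0$. Therefore
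\begin{equation}\label{eq:both}
\text{both left-hand sides in \eqref{eq:viol} are at least }|a_k(E)|/d_{E,\Delta}\,.
\end{equation}

Next, we have
\[
\sum_ke^{2\pi\I k/L}\int e^{zE}a_k(E)\,\mathrm{d}E=\frac{2\sinh(z\Delta)}{z}\,\tr(Te^{zH}A)\,.
\]
The prefactor has modulus at least $c\Delta$ for $\Delta\le1$, and the integrand vanishes for $|E|>CL$. So there are $E$ and $k$ with
\begin{equation}\label{eq:pigeon}
e^{-\beta E}|a_k(E)|\ge c\,\Delta L^{-2}\,\big|\tr(Te^{zH}A)\big|\,.
\end{equation}
Keeping only the states of this shell in the trace, we get
$(\tr e^{-\beta H/(1-\theta)})^{1-\theta}\ge e^{-\beta E-|\beta|}d_{E,\Delta}^{1-\theta}$.
For $\Delta\ge e^{-c_0L/3}$ and large $L$, it follows that $|a_k(E)|\ge e^{c_0L/3}d_{E,\Delta}^{1-\theta}$. We conclude by \eqref{eq:both} and $d_{E,\Delta}\ge|a_k(E)|$.
\end{proof}

\section{Main result for the mixed field Ising chain}

In this section we consider
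\begin{equation}\label{eq:Ising}
\hI\coloneqq-J\,\sigma^{(3)}\otimes\sigma^{(3)}-g\,\sigma^{(1)}\otimes I-b\,\sigma^{(3)}\otimes I\,,\qquad
A\coloneqq\sigma^{(3)}\otimes\sigma^{(2)}\,.
\end{equation}
Up to a constant, $A$ is the energy current, since $\I[\hI\otimes I,I\otimes\hI]=-2Jg\,A\otimes I$.

\begin{theorem}[No exponent is valid for the Ising chain]\label{thm:main}
Let $J,g,b\in\mathbb{R}\setminus\{0\}$, $\ell\ge2$ and $\theta\in(0,1)$. Then $\hI$ has a neighbourhood $\mathcal{U}$ in the space of real interactions of range $\ell$ such that, for every $h\in\mathcal{U}$, the pair $(h,A)$ violates the ansatz at exponent $\theta$.
\end{theorem}

\begin{remark}[Mechanism and scope]
The following picture is heuristic and is not used below. At a large inverse temperature $\beta$, the chain contains a gas of $\rho L$ quasiparticles, $\rho\ll1$, whose momenta have variance of order $1/\beta$. Their total momentum is equidistributed modulo $2\pi$ only up to an error $e^{-C\rho L/\beta}$, while $S\approx\rho L\log(1/\rho)$. The momentum thus biases the current by an amount $e^{-o(S)}$ as $\beta\to\infty$. For a dynamical counterpart, the slow relaxation of momentum at low density, see \cite{Umklapp}.

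The Gaussian ensemble of \cite{SHRE} has a real version, obtained by omitting the terms with an odd number of factors $\sigma^{(2)}$. In that ensemble, Theorems~\ref{thm:main} and~\ref{thm:high} apply with positive probability, and Theorem~\ref{thm:half} applies almost surely. Reality is needed only in Lemma~\ref{lem:crit}. We do not know how to exclude an arbitrary $f$ for complex interactions.
\end{remark}

The theorem rests on the following lower bound for the twisted trace.

\begin{prop}\label{prop:main}
Let $J,g,b>0$, $\ell\ge2$ and $\theta\in(0,1)$. There is $\beta>0$ such that \eqref{eq:crit} holds with $z=-\beta$ for all real interactions $h$ of range $\ell$ sufficiently close to $\hI$.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Conjugating every site by $\sigma^{(1)}$ changes the sign of $b$, and conjugating by $\sigma^{(3)}$ changes that of $g$. Replacing $h$ by $-h$ changes all three signs. These operations preserve reality and Definition~\ref{def:viol}, and they send $A$ to $\pm A$. We may thus assume $J,g,b>0$ and combine Proposition~\ref{prop:main} with Lemma~\ref{lem:crit}.
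\end{proof}

From now on $J,g,b>0$. We prove Proposition~\ref{prop:main} in three steps.
\begin{enumerate}
\item Twisted traces are governed by a transfer operator. This gives stability and allows us to insert $A$ (Lemma~\ref{lem:transfer}).
\item The twisted pressure can be read off from a ring whose length is a large multiple of $\beta$ (Lemma~\ref{lem:finite}).
\item On such a ring, the contributions of the excited states to the twisted trace do not cancel (Lemma~\ref{lem:lower}).
\end{enumerate}

We call a complex matrix $h$ as in \eqref{eq:H} \emph{regular} if there is $\lambda(h)\ne0$ with
\[
F_L(h)\coloneqq\tr\big(Te^{H_L(h)}\big)=\lambda(h)^L(1+o(1))\qquad\text{as }L\to\infty\,.
\]
We also introduce the $2\times2$ matrix
\begin{equation}\label{eq:m}
m(h)\coloneqq\sum_pJ_p\,\sigma^{(p_1)}\sigma^{(p_2)}\cdots\sigma^{(p_\ell)}\,.
\end{equation}

\begin{lemma}[Step 1: Transfer operator]\label{lem:transfer}\leavevmode
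\begin{itemize}
\item[(i)] The regular matrices form an open set, on which $\lambda$ is holomorphic. For regular $h$ and any matrix $B$ on $\ell$ sites,
\[
\tr\big(Te^{H_L(h)}B\big)=\lambda(h)^L\big(\omega_h(B)+o(1)\big)\,,\qquad
\omega_h(B)\coloneqq\partial_a\log\lambda(h+aB)\big|_{a=0}\,.
\]
\item[(ii)] Suppose that $m(h)$ has eigenvalues $\mu,\mu'$ with $\re\mu>\re\mu'$. Then $\varepsilon h$ is regular for small $\varepsilon>0$ and $\lambda(\varepsilon h)=1+\varepsilon\mu+O(\varepsilon^2)$, locally uniformly in $h$.
\end{itemize}
\end{lemma}

For $H=H_L(\hI)$, let $E_0$ be the ground state energy, let $\gamma_L$ be the gap above it, and put
\[
Z_{L,j}(\beta)\coloneqq\tr\big(T^je^{-\beta H}\big)\,,\qquad j=0,1\,.
\]
These numbers are positive, because $e^{-\beta H}$ has positive entries.

\begin{lemma}[Step 2: Finite size corrections]\label{lem:finite}
There are real numbers $u_j(\beta)$ and $e_0$ such that, for $j=0,1$, $\beta\ge1$ and $L\ge3$,
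\[
|\log Z_{L,j}(\beta)-Lu_j(\beta)|\le C\beta Le^{-cL},\quad
|u_0(\beta)+\beta e_0|\le C\beta e^{-c\beta},\quad
|E_0-Le_0|\le CLe^{-cL}.
\]
The constants depend only on $J,g,b$. Moreover, $e_0$ is an analytic function of $b>0$.
\end{lemma}

\begin{lemma}[Step 3: Absence of cancellations]\label{lem:lower}
We have $\gamma_+\coloneqq\sup_{L\ge3}\gamma_L<\infty$. For every $\eta>0$ there are $\beta_0$ and $L_0$ such that
\begin{equation}\label{eq:lower}
e^{\beta E_0}Z_{L,1}(\beta)\ge1+e^{-\gamma_L\beta-\eta L}\qquad\text{for }L\ge L_0,\quad\beta_0\le\beta\le L\,.
\end{equation}
\end{lemma}

These lemmas are proved in Sections~\ref{sec:transfer}--\ref{sec:lower}. We first deduce the proposition from them.

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Set $\delta_j(\beta)\coloneqq u_j(\beta)+\beta e_0$. By Lemma~\ref{lem:finite}, there is $c_1>0$ such that, for large $L$,
\begin{equation}\label{eq:fs}
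\big|\log\big(e^{\beta E_0}Z_{L,j}(\beta)\big)-L\delta_j(\beta)\big|\le e^{-c_1L}\,,\qquad1\le\beta\le L\,.
\end{equation}
Let $X(\beta)\coloneqq e^{\beta E_0}Z_{L,0}(\beta)-1$, which is the sum of $e^{-\beta(E_\alpha-E_0)}$ over the excited states. By \eqref{eq:fs} and the bound on $\delta_0$, we have $X(\sqrt L)\le e^{-\gamma_-\sqrt L}$ for some $\gamma_->0$ and large $L$. Hence
\begin{equation}\label{eq:X}
\gamma_L\ge\gamma_-\,,\qquad X(\beta)\le e^{-\gamma_L(\beta-\sqrt L)}\quad\text{for }\beta\ge\sqrt L\,.
\end{equation}

Put $\kappa\coloneqq(1-\theta)\min\{1,c_1/(2\gamma_+)\}$ and $\eta\coloneqq\gamma_-\kappa\theta/4$. Given a large $\beta$, let $\beta'\coloneqq\beta/(1-\theta)$ and choose the auxiliary length $L=\lceil\beta/\kappa\rceil$. Then
\[
\beta'\le L\,,\qquad\gamma_L\beta'\le c_1L/2\,,\qquad\gamma_L(\beta'-\beta)\ge2\eta L\,.
\]
From \eqref{eq:lower}, \eqref{eq:fs} and \eqref{eq:X} we obtain
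\[
L\delta_1(\beta)\ge\tfrac12e^{-\gamma_L\beta'+\eta L}-e^{-c_1L}\,,\qquad
L\delta_0(\beta')\le e^{-\gamma_L\beta'+\gamma_+\sqrt L}+e^{-c_1L}\,.
\]
Thus $\delta_1(\beta)>\max\{\delta_0(\beta'),0\}$, and consequently
\begin{equation}\label{eq:key}
u_1(\beta)>(1-\theta)\,u_0(\beta')\qquad\text{for all sufficiently large }\beta\,.
\end{equation}
This inequality no longer involves the auxiliary length.

It remains to insert the observable. Lemma~\ref{lem:finite}, applied to the couplings $(\beta J,\beta g,\beta b)$ at inverse temperature $1$, shows that $-\beta\hI$ is regular for every $\beta>0$. For $\beta\ge1$ we have $\lambda(-\beta\hI)=e^{u_1(\beta)}$. By Lemma~\ref{lem:transfer}(i), the function $\beta\mapsto\omega_{-\beta\hI}(A)$ is analytic on $(0,\infty)$. For small complex $a$, the matrix
\[
m(-\hI+aA)=J+(g-\I a)\sigma^{(1)}+b\,\sigma^{(3)}
\]
has the leading eigenvalue $J+((g-\I a)^2+b^2)^{1/2}$. Lemma~\ref{lem:transfer}(ii) and Cauchy's estimate in $a$ give
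\[
\lim_{\beta\downarrow0}\omega_{-\beta\hI}(A)=-\I g\,(g^2+b^2)^{-1/2}\ne0\,.
\]
The zeros of this function are therefore isolated, and we can fix $\beta$ satisfying both \eqref{eq:key} and $\omega_{-\beta\hI}(A)\neq0$. The quantities $\lambda(-\beta h)$ and $\omega_{-\beta h}(A)$ are continuous at $h=\hI$, and
$\tr e^{-\beta'H_L(h)}\le e^{\beta'L\|h-\hI\|}Z_{L,0}(\beta')$.
Now \eqref{eq:crit} follows from Lemma~\ref{lem:transfer}(i) and \eqref{eq:key}.
\end{proof}

\subsection{Transfer operator: Proof of Lemma~\ref{lem:transfer}}\label{sec:transfer}

We use a twisted version of the quantum transfer matrix \cite{Suzuki}, written in a Poisson representation of the kind used in \cite{AN}.

\begin{proof}
We work in a polydisc $|J_p|<R$ with arbitrary $R$. Let $\Xi$ be the space of finite subsets $\xi$ of $[0,1]\times\{0,1,2,3\}^\ell$. Let $\nu$ be the finite measure on $\Xi$ whose $n$-point part is $R^n/n!$ times the $n$-fold product of Lebesgue and counting measure. In particular $\nu(\{\emptyset\})=1$. For $\xi_1,\dots,\xi_\ell\in\Xi$, assign to each point $(t,p)\in\xi_i$ the matrix $\sigma^{(p_{\ell+1-i})}$. Let $M(\xi_1,\dots,\xi_\ell)$ be the product of all these matrices, ordered by $t$, multiplied by the scalar $\prod_{(t,p)\in\xi_\ell}(J_p/R)$. Then $\|M\|\le1$.

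We write the exponential series as an integral over ordered times and collect in $\xi_x$ the terms starting at site $x$. This gives
\begin{equation}\label{eq:mpo}
e^{H_L(h)}=\int M_1\otimes\dots\otimes M_L\prod_{x\in\TT_L}\mathrm{d}\nu(\xi_x)\,,\qquad M_x\coloneqq M(\xi_{x-\ell+1},\dots,\xi_x)\,.
\end{equation}
Define a bounded operator on $L^2(\Xi^{\ell-1};\mathbb{C}^2)$, holomorphic in $h$, by
\[
(\K_h\varphi)(\xi_1,\dots,\xi_{\ell-1})\coloneqq\int M(\xi_1,\dots,\xi_\ell)\,\varphi(\xi_2,\dots,\xi_\ell)\,\mathrm{d}\nu(\xi_\ell)\,.
\]
For $n\ge\ell-1$, the operator $\K_h^n$ has a bounded kernel and is therefore Hilbert--Schmidt. Hence $\K_h^{2\ell}$ is trace class, uniformly in the polydisc. Since $\tr(T\,M_1\otimes\dots\otimes M_L)=\tr(M_1\cdots M_L)$, Lidskii's theorem yields
\[
F_L(h)=\Tr\K_h^L=\sum_i\lambda_i^L\,,\qquad L\ge2\ell\,,
\]
where the $\lambda_i$ are the non-zero eigenvalues of $\K_h$, repeated according to algebraic multiplicity.

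(i) Let $h$ be regular and $\lambda=\lambda(h)$. The function
\[
\sum_{L\ge2\ell}(F_L-\lambda^L)w^L=\sum_i\frac{(\lambda_iw)^{2\ell}}{1-\lambda_iw}-\frac{(\lambda w)^{2\ell}}{1-\lambda w}
\]
has no pole in $|w|\le1/|\lambda|$, because its Taylor coefficients are $o(|\lambda|^L)$. So $\lambda$ is a simple eigenvalue, and all other eigenvalues are strictly smaller in modulus. By analytic perturbation theory \cite[Ch.~VII]{Kato}, this persists near $h$ with a holomorphic eigenvalue. Using the trace norm bound on $\K_h^{2\ell}$, we get $F_L=\lambda^L(1+O(e^{-cL}))$ uniformly in a neighbourhood. By Cauchy's estimate we may differentiate $F_L/\lambda^L$. The claim follows, since $[T,H_L(h)]=0$ implies
\[
\partial_aF_L(h+aB)\big|_{a=0}=L\tr\big(Te^{H_L(h)}B\big)\,.
\]

(ii) At $h=0$, only $\xi_\ell=\emptyset$ contributes to $\K_0$. For all $n\ge\ell-1$, the operator $\K_0^n$ is thus the rank two projection $\varphi\mapsto G(\cdot)\,\varphi(\emptyset,\dots,\emptyset)$, where
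\[
G(\xi_1,\dots,\xi_{\ell-1})=M(\xi_1,\dots,\xi_{\ell-1},\emptyset)\cdots M(\xi_{\ell-1},\emptyset,\dots,\emptyset)\,.
\]
We identify its range with $\mathbb{C}^2$ by evaluation at $(\emptyset,\dots,\emptyset)$. The part of $\K_h$ that is linear in $h$ comes from the one-point sets $\xi_\ell$, and its compression by this projection is $m(h)$. For small $h$, the spectrum of $\K_h$ therefore consists of a part near $0$ and the eigenvalues of a holomorphic $2\times2$ matrix $I+m(h)+O(\|h\|^2)$. This proves (ii). For later use we note that, as $\varepsilon\downarrow0$, the leading spectral projection of $\K_{\varepsilon h}$ converges to
\begin{equation}\label{eq:proj}
\varphi\mapsto G(\cdot)\,\pi_\mu\,\varphi(\emptyset,\dots,\emptyset)\,,
\end{equation}
where $\pi_\mu$ is the spectral projection of $m(h)$ for $\mu$.
\end{proof}

\subsection{Finite size corrections: Proof of Lemma~\ref{lem:finite}}

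We prove the estimates in a strong longitudinal field and then carry them to all $b>0$ by the Lee--Yang theorem. This strategy goes back to Penrose and Lebowitz \cite{PL}.

\begin{proof}
Let $b$ be complex. The partition function of a classical Ising ferromagnet on a finite graph does not vanish if the uniform field has positive real part \cite{LY}. Up to positive factors, the Trotter approximants of $Z_{L,j}(\beta)$ are such partition functions (cf.~\cite{SF}); the twist only changes the graph. By Hurwitz's theorem, $Z_{L,j}(\beta)\neq0$ for $\re b>0$. Let
\[
f_{L,j,\beta}(b)\coloneqq(\beta L)^{-1}\log Z_{L,j}(\beta)
\]
be the branch that is real for $b>0$. We have $\re f_{L,j,\beta}\le J+g+|b|+\log2$. For real $b$, the path with all spins up gives $f_{L,j,\beta}\ge0$. By the Borel--Carath\'eodory inequality, these functions are locally bounded on $\re b>0$, uniformly in $L$, $j$ and $\beta\ge1$.

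We claim that, for $L'\ge L$ and $\beta'\ge\beta$,
\begin{equation}\label{eq:cauchy}
|f_{L,j,\beta}-f_{L',j,\beta}|\le Ce^{-cL}\,,\qquad|f_{L,0,\beta}-f_{L,0,\beta'}|\le Ce^{-c\beta}\,,
\end{equation}
locally uniformly on $\re b>0$. It suffices to prove this for $\re b\ge b_0$ with some large $b_0$. The three circles theorem, applied along a chain of discs, then extends it to any compact subset with a smaller $c$.

In the path integral for $Z_{L,j}(\beta)$, the spins live on $\TT_L\times[0,\beta]$, with $(x,\beta)$ glued to $(x+j,0)$. The direction of the twist is immaterial by reflection symmetry. The down spins form a disjoint union of arcs $\mathsf a$, among which we count complete circles. Relative to the weight $e^{\beta L(J+b)}$ of the path with all spins up, each arc carries the factor $e^{-2b|\mathsf a|}$, and each endpoint carries $g\,\mathrm{d}t$. There is also a factor $e^{-2Jt}$, where $t$ is the total time, summed over bonds, during which neighbouring spins differ.

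Say that two arcs \emph{touch} if they contain points with equal times on equal or adjacent sites. A \emph{polymer} $\Gamma$ is a family of disjoint arcs that is connected under this relation. Its size is $\|\Gamma\|\coloneqq\sum_{\mathsf a\in\Gamma}(1+|\mathsf a|)$. The weight factorises over polymers that do not touch, with a complex measure $\mathrm{d}w(\Gamma)$ for each. Let $\mathrm{d}w_0$ be the measure on single arcs obtained for $b=b_0$ and $J=0$.

The starting points of the arcs of length $l$ that touch $\mathsf a$ have measure at most $3(|\mathsf a|+l)$. At most three complete circles touch $\mathsf a$, and each has length at least $1$. For large $b_0=b_0(g)$ we therefore have
\[
\int_{\mathsf a'\text{ touches }\mathsf a}e^{3(1+|\mathsf a'|)}\,\mathrm{d}w_0(\mathsf a')\le1+|\mathsf a|\,,\qquad
\int e^{3(1+|\mathsf a'|)}\,\mathrm{d}w_0(\mathsf a')\le C\beta L\,.
\]
We bound a polymer by a sum over its spanning trees and integrate out the leaves successively. This gives
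\[
\int_{\Gamma'\text{ touches }\Gamma}e^{2\|\Gamma'\|}\,\mathrm{d}|w|(\Gamma')\le\|\Gamma\|\,,\qquad
\int e^{2\|\Gamma'\|}\,\mathrm{d}|w|(\Gamma')\le C\beta L\,.
\]
The first bound is the Koteck\'y--Preiss condition for the measure $e^{\|\Gamma\|}\mathrm{d}|w|$. By \cite{KP} and \cite[Theorem~1]{Ueltschi}, the logarithm of the polymer partition function is then an absolutely convergent integral over clusters of polymers. Moreover, the integral of the absolute values, weighted by the exponential of the total size, is at most the second integral above. Hence the clusters of total size at least $r$ contribute at most $Ce^{-r}$ to $f_{L,j,\beta}$.

An arc visits at most $2(1+|\mathsf a|)$ consecutive sites. A cluster of size less than $L/4$ thus occupies fewer than $L/2$ consecutive sites, and such clusters contribute equally to $f_{L,j,\beta}$ and $f_{L',j,\beta}$. Likewise, for $j=0$, clusters of size less than $\beta/2$ do not wind around the time circle, and they contribute equally to $f_{L,0,\beta}$ and $f_{L,0,\beta'}$. This proves \eqref{eq:cauchy}.

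We now set $u_j(\beta)\coloneqq\beta\lim_Lf_{L,j,\beta}$ and $e_0\coloneqq-\lim_\beta u_0(\beta)/\beta$. The limits are locally uniform, hence holomorphic in $b$. The first two estimates of the lemma follow from \eqref{eq:cauchy}. The third follows from the first on dividing by $\beta$ and letting $\beta\to\infty$.
\end{proof}

\subsection{Absence of cancellations: Proof of Lemma~\ref{lem:lower}}\label{sec:lower}

We identify the product basis with the configurations $s\in\{-1,+1\}^{\TT_L}$. They are ordered coordinatewise, with least element $\ominus$ and greatest element $\oplus$. We write $s^x$ for $s$ with the spin at $x$ flipped, and $s^{x,\pm}$ for $s$ with that spin set to $\pm1$.

By the Perron--Frobenius theorem, $H=H_L(\hI)$ has a unique normalised ground state $\psi>0$, which is invariant under translations and reflections. The matrices $P_t\coloneqq\psi^{-1}e^{-t(H-E_0)}\psi$ form a Markov semigroup that is reversible for $\psi^2$ and has spectral gap $\gamma_L$. It flips the spin at $x$ to $\pm1$ at the rate
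\[
r^\pm_x(s)\coloneqq g\,\psi(s^{x,\pm})/\psi(s^{x,\mp})\,.
\]

\begin{lemma}\label{lem:rates}
There are constants $\underline r,\overline r,c>0$ such that, for all $L\ge3$:
\begin{itemize}
\item[(i)] $\underline r\le r_x^\pm\le\overline r$;
\item[(ii)] $r_x^+$ is increasing in $s$, and $r^-_x$ is decreasing in $s$;
\item[(iii)] $r_x^+(s^{x+1,+})-r_x^+(s^{x+1,-})\ge c/L$ for every $s$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $H'$ be $H$ without the diagonal terms involving $x$. By the Trotter formula, the entries of $e^{-H}$ and $e^{-H'}$ agree up to factors between $e^{-(2J+b)}$ and $e^{2J+b}$. Moreover, $e^{-H'}$ is the tensor product of $e^{g\sigma^{(1)}}$ at $x$ with a non-negative matrix. Since $\psi$ is proportional to $e^{-H}\psi$, we get $\psi(s^x)/\psi(s)\le e^{2(2J+b)}\coth g$.

(ii) A positive function $F$ is log-supermodular if $F(s\vee s')F(s\wedge s')\ge F(s)F(s')$. Ferromagnetic Ising weights have this property, and it is preserved when variables are summed out \cite{KR}. Applying the Trotter formula to $e^{-tH}$ acting on the constant vector, and letting $t\to\infty$, we see that $\psi$ is log-supermodular. This is (ii).

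(iii) Fix all spins except $s_x$ and $s_{x+1}$. For a function of these two spins, write $\mathsf DF=F_{++}-F_{+-}-F_{-+}+F_{--}$, and let $a\coloneqq\mathsf D\log\psi\ge0$. With $r_y(s)\coloneqq g\psi(s^y)/\psi(s)$, the eigenvalue equation reads
\[
\sum_yr_y(s)=-J\sum_ys_ys_{y+1}-b\sum_ys_y-E_0\,,\qquad\text{so that}\qquad\sum_y\mathsf Dr_y=-4J\,.
\]
For $y\in\{x,x+1\}$, flipping the other of the two spins changes $\log r_y$ by $\pm a$. Hence $|\mathsf Dr_y|\le Ca$. For any other $y$, the function $r=r_y$ is either increasing in both spins or decreasing in both. Log-supermodularity at $s^y$ gives $\mathsf D\log r\ge-a$. Using $e^{-a}\ge1-a$, we find
\[
\mathsf Dr\ge\frac{(r_{+-}-r_{--})(r_{-+}-r_{--})}{r_{--}}-a\,\frac{r_{+-}r_{-+}}{r_{--}}\ge-Ca\,.
\]
Thus $4J\le CLa$. The two rates in (iii) have ratio $e^a$, which proves the claim.
\end{proof}

By (i), the function $s\mapsto s_0$ has Dirichlet form at most $2\overline r$ and variance at least $c$ under $\psi^2$. The variational principle gives $\gamma_+<\infty$. Part (i) also gives $\min\psi\ge e^{-CL}$.

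We now couple all initial configurations, as is usual for attractive spin systems \cite{Liggett,PW}. At each site $x$ and for each sign $\pm$, take an independent Poisson process of \emph{marks} $(t,U)\in[0,\infty)\times[0,\overline r]$ with intensity $\mathrm{d}t\,\mathrm{d}U$. A mark sets $s_x$ to $\pm1$ if $U\le r^\pm_x(s)$, and does nothing otherwise. Marks with $U\le\underline r$ act regardless of $s$; we call them \emph{forcing}. By (ii), every mark defines an order preserving map. Let $\phi_{t,t'}$ be the composition of these maps between the times $t$ and $t'$. Then $P_t(s,s')=\PP(\phi_{0,t}(s)=s')$. We define
\[
Q_j(t)\coloneqq\PP\big(\phi_{0,t}(s)_j=s_0\text{ for all }s\big)\,,\qquad j\in\TT_L\,.
\]
Independence and the symmetries of $\psi$ imply
\begin{equation}\label{eq:super}
Q_{-j}(t)=Q_j(t)\,,\qquad Q_{j+j'}(t+t')\ge Q_j(t)\,Q_{j'}(t')\,.
\end{equation}

\begin{lemma}\label{lem:tarski}
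For all $\beta>0$ we have $e^{\beta E_0}Z_{L,1}(\beta)\ge1+Q_1(\beta)$.
\end{lemma}

\begin{proof}
The left-hand side equals $\tr(TP_\beta)=\tr(T^{-1}P_\beta)$. This is the expected number of fixed points of the order preserving map $\Phi(s)_x\coloneqq\phi_{0,\beta}(s)_{x+1}$. An order preserving self-map of a finite lattice has a fixed point \cite{Tarski}, found by iterating it on the least element. On the event defining $Q_1(\beta)$, the map $\Phi$ preserves both lattices $\{s_0=+1\}$ and $\{s_0=-1\}$, so it has at least two fixed points.
\end{proof}

It remains to show that $Q_1(\beta)\ge e^{-\gamma_L\beta-\eta L}$. The map $\phi_{0,t}$ remembers something about its input with probability at least $e^{-\gamma_Lt}$. We will modify the marks at a small cost so that it remembers exactly one spin.

\begin{proof}[Proof of \eqref{eq:lower}]
Fix $\varepsilon\in(0,1)$ so small that $\underline r\varepsilon<3$ and
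\begin{equation}\label{eq:eps}
2\overline r\varepsilon+\varepsilon\log\frac3{\underline r\varepsilon}\le\frac\eta4\,.
\end{equation}
For $B\subset\TT_L$, let $\phi^B$ be the map obtained by deleting all marks at the sites of $B$. Induction over the marks shows that
\begin{equation}\label{eq:sandwich}
\phi^B_{0,v}(\ominus)\le\phi_{0,v}(\ominus)\le\phi_{0,v}(\oplus)\le\phi^B_{0,v}(\oplus)\,.
\end{equation}
Let $D^B_v\supset B$ be the set of \emph{undecided} sites, at which the two outer configurations differ.

\medskip\noindent\emph{(a) Few sites remain undecided.}
Let $\mathcal M(s)\coloneqq\sum_xs_x$, and write $E_0(b)$ and $e_0(b)$ to indicate the field. The Feynman--Kac formula and $\min\psi\ge e^{-CL}$ give, for all $s$, $t_*>0$ and real $a$,
\[
\EE\exp\Big(a\int_0^{t_*}\mathcal M(\phi_{0,v}(s))\,\mathrm{d}v\Big)
=\frac{\big(e^{-t_*(H-a\mathcal M-E_0)}\psi\big)(s)}{\psi(s)}\le e^{CL+t_*(E_0(b)-E_0(b+a))}\,.
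\]
Since $e_0$ is differentiable, we can fix $a\in(0,b)$ with
$e_0(b)-\frac12(e_0(b+a)+e_0(b-a))\le a\varepsilon/8$.
Note that $2|D_v^\emptyset|=\mathcal M(\phi_{0,v}(\oplus))-\mathcal M(\phi_{0,v}(\ominus))$. For large $L$, the Cauchy--Schwarz inequality thus gives
$\EE\exp(a\int_0^{t_*}|D^\emptyset_v|\,\mathrm{d}v)\le e^{CL+a\varepsilon t_*L/4}$.
On $[0,t_*]$, the law of $\phi^B$ is that of $\phi$ conditioned on an event of probability $e^{-2\overline rt_*|B|}$. By Markov's inequality,
\begin{equation}\label{eq:LD}
\PP\Big(\int_0^{t_*}|D_v^B|\,\mathrm{d}v>\frac{\varepsilon t_*L}2\Big)\le e^{2\overline rt_*|B|+CL-a\varepsilon t_*L/4}\,,
\end{equation}
where $C$ does not depend on $t_*$.

Put $\tau\coloneqq\varepsilon/(16\overline r)$ and $t_*\coloneqq n\tau$ for an integer $n$. Let $\mathcal G$ be the event that there are at most $8\overline rt_*L$ marks up to time $t_*$, and that $\int_0^{t_*}|D_v^B|\,\mathrm{d}v\le\varepsilon t_*L/2$ for all $B$ with $|B|\le2n$. The number of marks is Poisson with mean $2\overline rt_*L$, so the first requirement fails with probability at most $e^{-4\overline rt_*L}$. There are at most $(L+1)^{2n}$ sets $B$. By \eqref{eq:LD}, we can therefore fix $n$, independently of $L$, such that
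\begin{equation}\label{eq:good}
\PP(\mathcal G^c)\le\tfrac12e^{-\gamma_+L}\qquad\text{for large }L\,.
\end{equation}
Let $\mathcal V\coloneqq\{0,\tau,\dots,(n-1)\tau\}$. Each mark changes $|D_v^B|$ by at most one. On $\mathcal G$ we thus have
$\tau\sum_{v\in\mathcal V}|D^B_v|\le\varepsilon t_*L/2+8\overline r\tau t_*L=\varepsilon t_*L$.
Consequently, on $\mathcal G$,
\begin{equation}\label{eq:few}
\text{for every }B\text{ with }|B|\le2n\text{ there is }v\in\mathcal V\text{ with }|D_v^B|\le\varepsilon L\,.
\end{equation}

\medskip\noindent\emph{(b) Some spin is pivotal.}
Let $\beta_0\coloneqq2(t_*+\varepsilon)$ and $t\coloneqq\beta/2-\varepsilon$, so that $t_*\le t\le L$. Take a real eigenfunction $F$ with $P_tF=e^{-\gamma_Lt}F$. Evaluating this identity at a maximum and at a minimum of $F$ and subtracting, we see that
\[
\PP(\phi_{0,t}\text{ is not constant})\ge e^{-\gamma_Lt}\,.
\]
Suppose that $\phi_{0,t}$ is not constant, and let $v\in\mathcal V$. Then $\phi_{v,t}$ takes different values at $\phi_{0,v}(\ominus)$ and $\phi_{0,v}(\oplus)$. We pass from the first of these configurations to the second by raising one spin at a time. In this way we find a configuration $\zeta$ between them and sites $x_v,y_v$ such that $\phi_{v,t}(\zeta^{x_v,\pm})_{y_v}=\pm1$.

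If $\mathcal G$ also occurs, we apply \eqref{eq:few} to $B=\bigcup_{v\in\mathcal V}\{x_v,x_v+1\}$. By \eqref{eq:sandwich}, \eqref{eq:good} and the pigeonhole principle, there are deterministic $v\in\mathcal V$, sites $x,y$, and a set $B\supset\{x,x+1\}$ with $|B|\le2n$, for which the event
\[
\mathcal F\coloneqq\Big\{|D_v^B|\le\varepsilon L,\text{ and }\phi_{v,t}(\zeta^{x,\pm})_y=\pm1\text{ for some }\zeta\text{ with }\phi^B_{0,v}(\ominus)\le\zeta\le\phi^B_{0,v}(\oplus)\Big\}
\]
satisfies
\begin{equation}\label{eq:F}
\PP(\mathcal F)\ge\frac{e^{-\gamma_Lt}}{2n(L+1)^{2n+2}}\,.
\end{equation}
The event $\mathcal F$ does not depend on the marks in $B\times[0,v]$.

\medskip\noindent\emph{(c) Exactly one spin is transmitted.}
We consider the marks on the longer interval $[0,t+\varepsilon]$. First, we require that $\mathcal F$ occurs once the interval $[v,v+\varepsilon]$ is cut out, and we select a corresponding $\zeta$. Second, we require that there be no marks in $B\times[0,v]$. This is an independent event of probability at least $e^{-4\overline rnt_*}$. For every input $s$, the configuration at time $v$ then agrees with $\zeta$ outside $D\coloneqq D^B_v$, and with $s$ on $B$. Third, we require that the marks in $[v,v+\varepsilon]$ be exactly those of one of the following two lists.
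\begin{itemize}
\item[(A)] There is one forcing mark at each site of $D\setminus\{x\}$, setting its spin to the value in $\zeta$.
\item[(B)] In the first third of the interval, there is one forcing mark at each site of $D\setminus\{x+1\}$, setting its spin to the value in $\zeta^{x,-}$. In the second third, there is one mark of sign $+$ at $x$ with $r_x^+(\zeta^{x+1,-})<U\le r_x^+(\zeta^{x+1,+})$. It copies the spin at $x+1$ to $x$. In the last third, one forcing mark sets the spin at $x+1$ to $\zeta_{x+1}$.
\end{itemize}
In both cases the configuration at time $v+\varepsilon$ equals $\zeta$ away from $x$. At $x$ it equals $s_x$ in case (A) and $s_{x+1}$ in case (B). By the definition of $\mathcal F$, the final spin at $y$ is then $s_x$, respectively $s_{x+1}$, for every input $s$.

By Lemma~\ref{lem:rates}(iii) and \eqref{eq:eps}, each list has conditional probability at least
\[
e^{-2\overline r\varepsilon L}\Big(\frac{\underline r\varepsilon}3\Big)^{\varepsilon L}\frac{c\varepsilon}{3L}\ge\frac{c\varepsilon}{3L}\,e^{-\eta L/4}\,.
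\]
Together with \eqref{eq:F}, this shows that $Q_{y-x}(\beta/2)$ and $Q_{y-x-1}(\beta/2)$ are both at least $e^{-\gamma_L\beta/2-\eta L/2}$ for large $L$, uniformly in $\beta$. Finally, \eqref{eq:super} gives
\[
Q_1(\beta)\ge Q_{y-x}(\beta/2)\,Q_{-(y-x-1)}(\beta/2)\ge e^{-\gamma_L\beta-\eta L}\,.
\]
In view of Lemma~\ref{lem:tarski}, this proves \eqref{eq:lower}, and hence Lemma~\ref{lem:lower}.
\end{proof}

\section{Violation at high entropy}

The proof of Theorem~\ref{thm:main} uses a large inverse temperature. The ansatz can also fail at high entropy, when the evolution over a fixed real time has a large overlap with the translation. This happens near the Dzyaloshinskii--Moriya interaction
\[
h_{\mathrm{DM}}\coloneqq\tfrac14\big(\sigma^{(3)}\otimes\sigma^{(1)}-\sigma^{(1)}\otimes\sigma^{(3)}\big)\,.
\]

\begin{theorem}[A single spin at high entropy]\label{thm:high}
Let $\ell\ge2$ and let $A=\sigma^{(2)}$ act on the first site. For all real interactions $h$ of range $\ell$ in a neighbourhood of $h_{\mathrm{DM}}$, the pair $(h,A)$ violates the ansatz at exponent $0.42$. The shell can be chosen such that $d_{E,\Delta}\ge(3/2)^L$ and both left-hand sides in \eqref{eq:viol} are at least $(3/4)^L$.
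\end{theorem}

\begin{lemma}\label{lem:DM}
The matrix $2\I h_{\mathrm{DM}}$ is regular, with $\lambda(2\I h_{\mathrm{DM}})>3/2$ and $\omega_{2\I h_{\mathrm{DM}}}(A)=-1/3$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:high}]
By Lemmas~\ref{lem:DM} and~\ref{lem:transfer}(i), we have $|\tr(Te^{2\I H_L(h)}A)|\ge e^{2cL}(3/2)^L$ for $h$ near $h_{\mathrm{DM}}$ and large $L$. For $\Delta\in[e^{-cL},1]$, the bound \eqref{eq:pigeon} with $z=2\I$ yields $E$ and $k$ with $d_{E,\Delta}\ge|a_k(E)|\ge(3/2)^L$. All claims follow from \eqref{eq:both}, since $d_{E,\Delta}\le2^L$ and $2^{0.58}<3/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:DM}]
We regard the sites with $\sigma^{(2)}=+1$ as particles and denote their number by $\mathcal N$. Then $H=H_L(h_{\mathrm{DM}})$ describes hard core particles that hop with amplitudes $\pm\I/2$. Its $n$-particle eigenvectors are the Slater determinants of $n$ distinct momenta $p$ with $e^{\I pL}=(-1)^{n-1}$. Such a vector has energy $-\sum\sin p$ and $T$-eigenvalue $\prod e^{\I p}$. With $w(p)\coloneqq e^{\I(p-2\sin p)}$ and $W_\pm(y)\coloneqq\prod_{e^{\I pL}=\pm1}(1+yw(p))$, we obtain
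\begin{equation}\label{eq:JW}
\tr\big(Te^{2\I H}y^{\mathcal N}\big)=\tfrac12\big(W_+(y)+W_-(y)\big)+\tfrac12\big(W_-(-y)-W_+(-y)\big)\,.
\end{equation}
The mean of $w$ over the circle is the Bessel value $\sum_{n\ge0}(-1)^n/(n!(n+1)!)>1/2$. So the mean of $|1-yw|^2$ is less than $1$ for complex $y$ near $1$. By the inequality of arithmetic and geometric means, $|W_\pm(-y)|\le1$ there for large $L$. The last term of \eqref{eq:JW} and its derivative at $y=1$ are thus $O(1)$.

For the first term we write
\[
1+w(p)=(1+e^{\I p})\,e^{-\I\sin p}R(p)\,,\qquad R(p)\coloneqq\frac{\cos(p/2-\sin p)}{\cos(p/2)}\,.
\]
The function $R$ is positive, periodic and analytic, and $R(\pi)=3$. Its product over either set of momenta is $\lambda^L(1+o(1))$, where $\log\lambda$ is the mean of $\log R$. Exactly one of the two sets contains $\pi$. For this set $\prod_{p\ne\pi}(1+e^{\I p})=L$, so
\[
W(1)=0\,,\qquad W'(1)=-\tfrac L3\lambda^L(1+o(1))\,.
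\]
For the other set $\prod(1+e^{\I p})=2$, and $\sum w/(1+w)=L/2$ by the symmetry $p\mapsto-p$. So
\[
W(1)=2\lambda^L(1+o(1))\,,\qquad W'(1)=L\lambda^L(1+o(1))\,.
\]
Hence $\tr(Te^{2\I H})\sim\lambda^L$ and $\tr(Te^{2\I H}\mathcal N)\sim\frac L3\lambda^L$. This gives regularity and $\omega(A)=2/3-1$.

It remains to bound
\[
\log\lambda=\log2+\frac1\pi\int_0^\pi\log\cos(p/2-\sin p)\,\mathrm{d}p\,.
\]
On $[0,2\pi/3]$ the argument $u=p/2-\sin p$ satisfies $|u|\le0.35$, so $\log\cos u\ge-0.52\,u^2$. This part of the integral is at least $-0.52\,(2\pi^3/81-3\sqrt3/8)>-0.061$. On the remaining part we put $x=\pi-p\in[0,\pi/3]$. The cosine equals $\sin(x/2+\sin x)$, and $1.32\,x\le x/2+\sin x\le\pi/2$. This part is thus at least $1.32^{-1}\int_0^{\pi/2}\log\sin x\,\mathrm{d}x=-(\pi\log2)/2.64$. Altogether $\log\lambda>0.41>\log(3/2)$.
\end{proof}

\appendix
\section{Almost every real interaction}

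In the mean field model, the optimal error holds for all observables on at most $L/2$ consecutive sites \cite[Theorem~3.1]{SHRE}. We show that, for almost every real interaction of fixed range, it fails before this threshold is reached. Our observable is the imaginary counterpart of the operator $T_q+T_q^{-1}$, which is used in \cite{SHRE} to probe the regime $q>L/2$.

\begin{theorem}[Below half of the chain]\label{thm:half}
Let $h$ be a real interaction for which the matrix $m(h)$ from \eqref{eq:m} has two distinct eigenvalues. Then there is $\delta>0$ with the following property. For any $q=q(L)$ with $(1/2-\delta)L\le q\le L/2$ and
\[
A=\tfrac\I2\big(T_q-T_q^{-1}\big)\otimes I_{L-q}\,,
\]
the pair $(h,A)$ violates the ansatz at exponent $1/2-\delta$.
\end{theorem}

The discriminant of $m(h)$ is a polynomial in $h$ that does not vanish at $\sigma^{(3)}\otimes I$. The hypothesis therefore holds on an open set of full Lebesgue measure.

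\begin{proof}
By shifting the energy, we may assume $\tr h=0$. Let $\mu\neq0$ be an eigenvalue of $m(h)$ of largest modulus, and put $z=\varepsilon\bar\mu$ for a small $\varepsilon>0$. Lemma~\ref{lem:transfer}(ii) applies to $\bar\mu h$ and gives $\lambda\coloneqq\lambda(zh)=1+\varepsilon|\mu|^2+O(\varepsilon^2)$.

Define $\widetilde\K_h$ like $\K_h$, with $M$ replaced by $\frac12(\tr M)I$. It is a scalar transfer operator tensored with the identity on $\mathbb{C}^2$. The argument for Lemma~\ref{lem:transfer}(ii) applies to it, with $m(h)$ replaced by $J_{0,\dots,0}=0$. For small $|z|$, its leading eigenvalue is thus $\widetilde\lambda(zh)=1+O(|z|^2)$, and this eigenvalue is semisimple of multiplicity two. By \eqref{eq:mpo}, for small real $\beta$,
\begin{equation}\label{eq:untwisted}
\frac1L\log\tr e^{-\beta H}=\frac1L\log\big(2^{L-1}\Tr\widetilde\K_{-\beta h}^L\big)=\log2+O(\beta^2)+o(1)\,.
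\end{equation}

The permutation $T_q^{-1}T$ fixes the sites $2,\dots,q$ and translates the remaining ones cyclically. Hence
\[
\tr\big(T_q^{-1}T\,M_1\otimes\dots\otimes M_L\big)=\tr(M_{q+1}\cdots M_LM_1)\prod_{x=2}^q\tr M_x\,.
\]
Inserting this in \eqref{eq:mpo}, we get
\[
\tr\big(T_q^{-1}Te^{zH}\big)=2^{q-1}\Tr\big(\widetilde\K_{zh}^{\,q-1}\K_{zh}^{L-q+1}\big)
=\big(2\widetilde\lambda(zh)\big)^{q-1}\lambda^{L-q+1}\big(\Tr(\widetilde PP)+o(1)\big)\,,
\]
where $\widetilde P$ and $P$ are the two leading spectral projections. By \eqref{eq:proj} and its analogue for $\widetilde P$, we have $\Tr(\widetilde PP)\to\tr\pi_\mu=1$ as $\varepsilon\downarrow0$.

Every cycle of the permutation $T_qT$ passes through site $1$ or site $2$. Its trace against any Pauli string is therefore at most $4$ in modulus. Expanding the exponential gives $|\tr(T_qTe^{zH})|\le4e^{C\varepsilon L}$, which is negligible in comparison with the previous trace.

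We choose $\delta=\varepsilon^2$ and $\theta=1/2-\delta$. Then
\[
\frac1L\log\big|\tr(Te^{zH}A)\big|\ge\frac12\log2+\frac12\varepsilon|\mu|^2-C\varepsilon^2-o(1)\,.
\]
On the other hand, \eqref{eq:untwisted} with $\beta=-\re z$ gives
\[
\frac{1-\theta}L\log\tr e^{-\beta H/(1-\theta)}\le\frac12\log2+C\varepsilon^2+o(1)\,.
\]
Thus \eqref{eq:crit} holds for small $\varepsilon$, and Lemma~\ref{lem:crit} completes the proof.
\end{proof}

\end{document}
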